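# Sharp Residual Analysis of the Basis-Preconditioned Indefinite Conjugate Gradient Method for Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inexact infeasible path-following (IIPF) algorithm of Al-Jeiroudi and Gondzio applies the preconditioned conjugate gradient (PCG) method to the augmented system until the residual passes a stopping test. Their analysis asserts that this residual obeys the classical minimax bound. We show that it does not. In exact arithmetic, and in the norm scaled by the basis weights, the worst-case reduction after $j$ steps is exactly $(1-1/\kappa)^j$, where $\kappa$ bounds the eigenvalues of the preconditioned matrix. The method can also break down before passing the test. An affine recombination of its iterates restores the minimax bound in the scaled norm.

We then consider Gaussian constraint matrices. For unit scaling and an independent Gaussian right-hand side, we express the residual norms through independent beta variables. We obtain two sharp results for the first Newton system of a random $m\times n$ linear program with a planted solution, started at the all-ones point. Both hold with high probability for a fixed forcing term. If $m/n\to\delta\in(0,1)$, PCG with a fixed basis passes the test after $(1+o(1))\sqrt{\max\{1/2,1-\delta\}\,m\log\log m}$ steps. If $(n-m)^2/n$ has a positive finite limit, PCG fails for every basis when the limit is below an explicit threshold, and succeeds for every basis when it is above.

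**Keywords:** Inexact Interior Point Methods, Basis Preconditioner, Conjugate Gradients, Lower Bounds, Random Linear Programs.

## 1 Introduction

We consider the primal-dual pair of linear programs

$$
\begin{array}{llcll}
\min & c^Tx &\qquad& \max & b^Ty\\
\text{s.t.} & Ax=b,\ x\ge0; && \text{s.t.} & A^Ty+s=c,\ s\ge0,
\end{array}
$$

where $A\in\mathcal R^{m\times n}$ has rank $m<n$. We write $\ell=n-m$, and $e$ denotes the vector of ones. For $(x,s)>0$ let $X=\mathrm{diag}(x)$, $S=\mathrm{diag}(s)$, $\Theta=XS^{-1}$ and $\mu=x^Ts/n$. A path-following method with centering parameter $\sigma\in(0,1)$ obtains its direction $t=[\Delta x,\Delta y]$ from the augmented system

$$
Kt=\begin{bmatrix}f\\ g\end{bmatrix},\qquad K=\begin{bmatrix}-\Theta^{-1}&A^T\\ A&0\end{bmatrix}, \tag{1}
$$

where $f=c-A^Ty-\sigma\mu X^{-1}e$ and $g=b-Ax$.

Al-Jeiroudi, Gondzio and Hall [2] split $A=[B,N]$, choosing the nonsingular matrix $B$ greedily in order of decreasing $\Theta_{ii}$. They apply the PCG method to (1) with the preconditioner

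$$
P=\begin{bmatrix}0&0&B^T\\ 0&-\Theta_N^{-1}&N^T\\ B&N&0\end{bmatrix}. \tag{2}
$$

From a suitable starting point all residuals have the form $[r_B,0,0]$. The IIPF algorithm of Al-Jeiroudi and Gondzio [1] accepts a direction when

$$
\|X_Br_B\|_\infty\le\eta\mu. \tag{3}
$$

Its analysis requires, in particular, $\eta<\sigma<1/2$ and $\eta+\sigma<0.99$.

The algorithm is well defined only if PCG reaches (3). Put

$$
W=\Theta_B^{-1/2}B^{-1}N\Theta_N^{1/2},\qquad H=I_m+WW^T,\qquad G=I_\ell+W^TW.
$$

Theorem 2.2 of [1] asserts that

$$
\|r_B^j\|\le\min_{\deg\phi\le j,\ \phi(0)=1}\ \max_{\lambda\in\mathrm{spec}(H)}|\phi(\lambda)|\ \|r_B^0\|. \tag{4}
$$

For $\|H\|\le\kappa$ this would give a reduction by $\epsilon$ in $O(\sqrt\kappa\log(2/\epsilon))$ steps.

Conjugate gradients with a constraint preconditioner such as (2) are known to act as a null-space method; see Lukšan and Vlček [10] and Gould, Hribar and Nocedal [8]. Rozložník and Simoncini [15] showed, for general saddle point problems, that the primal error can vanish while the residual does not, and related this to the position of the eigenvalue 1. Scaling and corrections of the multipliers are known remedies [8, 15]. The possibility of breakdown is therefore not new.

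For basis preconditioners applied to the normal equations, upper bounds on the iteration count follow from the condition number estimates of Monteiro, O'Neal and Tsuchiya [11] and of Schork and Gondzio [16]. For spanning trees they also follow from the trace estimate of Spielman and Woo [17]. Deift and Trogdon [5] and Paquette and Trogdon [14] analysed the errors, residuals and halting times of unpreconditioned conjugate gradients on Wishart matrices. We know of no sharp residual bound for (1)–(2), and of no exact distributional result for a basis preconditioner.

In this paper we supply both, in exact arithmetic. For every $W$ of rank less than $m$ we find the exact worst case of the scaled residual $\Theta_B^{1/2}r_B^j$. Over all matrices with $\|H\|\le\kappa$ it is $(1-1/\kappa)^j$, so the square root implied by (4) is lost entirely. We also show how to recover (4), in the scaled norm, from the same iterates. For Gaussian data with $\Theta=I$ we find the joint distribution of the residual norms. For the first IIPF iteration on a random linear program we determine the convergence rate for all bases at once, the iteration count for a fixed basis, and the threshold for failure. The outer analysis in [1] takes directions satisfying (3) as given and is not at issue here.

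Section 2 treats the worst case and Section 3 describes the repair. Section 4 contains the results for random data. Section 5 gives our conclusions.

## 2 The residual of the PCG method

As in [1], let $t^0$ be the unique vector with $\Delta y=0$ whose residual $r^0=[f,g]-Kt^0$ has the form $[r_B^0,0,0]$. With $d^0=P^{-1}r^0$, the PCG method is

$$
\begin{aligned}
&\alpha_j=\frac{(r^j)^TP^{-1}r^j}{(d^j)^TKd^j},\qquad t^{j+1}=t^j+\alpha_jd^j,\qquad r^{j+1}=r^j-\alpha_jKd^j,\\
&d^{j+1}=P^{-1}r^{j+1}+\frac{(r^{j+1})^TP^{-1}r^{j+1}}{(r^j)^TP^{-1}r^j}\,d^j.
\end{aligned} \tag{5}
$$

We use the scaled residuals $\rho_j=\Theta_B^{1/2}r_B^j$. This scaling matches (3), because $X_Br_B^j=(X_BS_B)^{1/2}\rho_j$. The vector $t^0$ has $\Delta x_N=-\Theta_Nf_N$ and $\Delta x_B=B^{-1}(g+N\Theta_Nf_N)$, so

$$
h:=\rho_0=\Theta_B^{-1/2}B^{-1}(g+A\Theta f). \tag{6}
$$

Define

$$
\mathcal L_j=\mathrm{span}\{h,Hh,\dots,H^{j-1}h\},\qquad \mathcal K_j=W^T\mathcal L_j.
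$$

Since $W^TH=GW^T$, the $\mathcal K_j$ are the Krylov spaces of $G$ and $W^Th$. Let $\nu$ be their largest dimension. It equals the number of distinct eigenvalues $\lambda>1$ of $H$ in whose eigenspace $h$ has a nonzero component.

For $j\le\nu$ let $\theta_{1,j}\ge\dots\ge\theta_{j,j}$ be the Ritz values of $G$ on $\mathcal K_j$. They exceed 1 because $\mathcal K_j\subseteq\mathrm{range}(W^T)$. Put $\phi_j(\lambda)=\prod_{i=1}^j(1-\lambda/\theta_{i,j})$.

**Lemma 2.1.** *The recurrence (5) produces $t^0,\dots,t^\nu$ and then stops, with $\alpha_\nu$ of the form $0/0$. For $j\le\nu$,*

$$
\rho_j=\phi_j(H)h=\phi_j(1)\,h_j, \tag{7}
$$

*where $h_j$ is the orthogonal projection of $h$ onto $(W\mathcal K_j)^\perp$. The numbers $\phi_j(1)$ are positive and strictly decreasing, and $h_\nu$ is the projection of $h$ onto $\ker W^T$.*

*Proof.* Let $J\rho=[\Theta_B^{-1/2}\rho,0,0]$. Substitution in (2) gives

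$$
P^{-1}J\rho=[-\Theta_B^{1/2}WW^T\rho,\ \ \Theta_N^{1/2}W^T\rho,\ \ B^{-T}\Theta_B^{-1/2}\rho].
$$

Hence $KP^{-1}J=JH$ and $J^TP^{-1}J=-WW^T$. By induction $r^j=J\rho_j$ and $d^j=P^{-1}Jq_j$, where $q_0=h$ and

$$
\alpha_j=\frac{\|W^T\rho_j\|^2}{(W^Tq_j)^TG(W^Tq_j)},\qquad \rho_{j+1}=\rho_j-\alpha_jHq_j,\qquad q_{j+1}=\rho_{j+1}+\frac{\|W^T\rho_{j+1}\|^2}{\|W^T\rho_j\|^2}\,q_j.
$$

Thus $W^T\rho_j$ and $W^Tq_j$ are the residuals and directions of ordinary conjugate gradients for the matrix $G$ and the right-hand side $W^Th$. That method takes exactly $\nu$ steps, has residual polynomials $\phi_j$, and satisfies $W^T\rho_j\perp\mathcal K_j$. The same coefficients generate $\rho_j$, so $\rho_j=\phi_j(H)h$. At the end $W^T\rho_\nu=W^Tq_\nu=0$.

The polynomial $\phi_j(\lambda)-\phi_j(1)$ is divisible by $\lambda-1$. Therefore

$$
\rho_j/\phi_j(1)\in h+(H-I)\mathcal L_j=h+W\mathcal K_j.
$$

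This vector is orthogonal to $W\mathcal K_j$, so it equals $h_j$. The vector $h_\nu$ lies in both $h+\mathrm{range}(W)$ and $\ker W^T$, which identifies it.

Finally, interlacing gives $\theta_{i+1,j}\le\theta_{i,j-1}$. Hence $0<\phi_j(1)\le(1-1/\theta_{1,j})\,\phi_{j-1}(1)$. □

The vector $h_j$ is the residual of LSQR [13] for $\min_z\|h-Wz\|$. The component of $h$ in $\ker W^T$ has no influence on the coefficients of PCG, and it is reduced only by the factor $\phi_j(1)$. This determines the worst case.

**Theorem 2.2.** *Let $\lambda_1>\dots>\lambda_L$ be the distinct eigenvalues of $H$ greater than 1.*

1. *The norms $\|\rho_j\|$ decrease, and for $j\le\nu$,*
$$
\|\rho_j\|\le\prod_{i=1}^j\Big(1-\frac1{\lambda_i}\Big)\|h\|. \tag{8}
$$
2. *Suppose that $\mathrm{rank}\,W<m$, which always holds when $m>n/2$. For each $1\le j\le L$, the product in (8) is the supremum of $\|\rho_j\|/\|h\|$ over all $h$ with $\nu\ge j$.*
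3. *For $\kappa>1$, the supremum over all dimensions, all $W$ with $\|H\|\le\kappa$, and all $h$ with $\nu\ge j$ is $(1-1/\kappa)^j$. It is unchanged if $W$ is required to be square and nonsingular.*

*Proof.* Both $\phi_j(1)$ and $\|h_j\|$ are nonincreasing, and $\|h_j\|\le\|h\|$. The restriction of $G$ to $\mathcal K_\nu$ has simple eigenvalues, all among the $\lambda_i$. Interlacing gives $\theta_{i,j}\le\lambda_i$, and (8) follows from (7).

For the second claim, take a unit vector $w\in\ker W^T$ and unit eigenvectors $z_i$ of $H$ for the eigenvalues $\lambda_i$. For $h=w+\varepsilon(z_1+\dots+z_j)$ we have $\nu=j$, $\theta_{i,j}=\lambda_i$ and $h_j=w$. Now let $\varepsilon\to0$.

For the third claim, (8) gives the upper bound. For the lower bound, apply the second claim to $W=\mathrm{diag}(w_1,\dots,w_j,0)$, with the numbers $1+w_i^2$ distinct and just below $\kappa$. The vector $\rho_j$ is continuous in $(W,h)$ on the open set where $\nu\ge j$, so the zero entry may be replaced by a small positive number. □

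Every pair $(W,h)$ arises from (1) with $\Theta=I$ and $A=[I,W]$, and then $\rho_j=r_B^j$. The right-hand side of (4) is at most $2\exp(-2j/\sqrt\kappa)\|r_B^0\|$. Hence (4) is false, and no factor depending only on $\kappa$ can repair it.

### 2.1 Two linear programs

Both slow convergence and breakdown occur on the central path. In the following examples $b=Ae$, $c=e$ and $(x,y,s)=(e,0,e)$. Then $h=(1-\sigma)(e+We)$, and (3) reads $\|\rho_j\|_\infty\le\eta$.

**Example 2.3.** Let $\kappa>2$, $m=\ell+1$, $A=[I,W]$ and $B=I$. Let $W$ be $\mathrm{diag}(w_1,\dots,w_\ell)$ followed by a zero row, where $w_i>0$ and the numbers $1+w_i^2$ are distinct points of $[\kappa-1,\kappa]$. The last component of $\rho_j$ is

$$
(1-\sigma)\phi_j(1)\ge(1-\sigma)\exp\big(-j/(\kappa-2)\big).
$$

PCG therefore needs at least $(\kappa-2)\log((1-\sigma)/\eta)$ steps. If $\ell\ge\kappa\log(1/\eta)$ it does pass the test, because $\nu=\ell$ and $\|\rho_\ell\|_\infty\le(1-1/\kappa)^\ell$.

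**Example 2.4.** Send two units of flow along two paths of length two:

$$
\min\ x_1+x_2+x_3+x_4\quad\text{s.t.}\quad x_1+x_3=2,\quad x_1-x_2=0,\quad x_3-x_4=0,\quad x\ge0.
$$

The kernel of $A$ is spanned by $(1,1,-1,-1)$. For every basis, $W=(1,1,-1)^T$ up to the order of the rows. Hence $\nu=1$ and

$$
\rho_0=(1-\sigma)(2,2,0),\qquad \rho_1=(1-\sigma)(\tfrac12,\tfrac12,1).
$$

Since $\eta<0.99-\sigma$, neither iterate passes (3). The IIPF algorithm with the recurrence (5) cannot take its first step, for any basis and any admissible parameters. This persists under small perturbations of $(A,b,c)$, because $\nu\le\ell=1$ and the two residuals are continuous in the data.

## 3 Recovering the minimal residual

Although the PCG iterates may be poor, their affine hull contains the best vector in the Krylov space. The first step below is the classical two-term relation between orthogonal polynomials and their kernel polynomials [3]. The second is residual smoothing [19].

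Let $\gamma_j=h^T\rho_j$ and define

$$
\hat t^{\,0}=t^0,\qquad \hat t^{\,j}=\frac{\gamma_{j-1}t^j-\gamma_jt^{j-1}}{\gamma_{j-1}-\gamma_j}\quad(1\le j\le\nu),\qquad \hat t^{\,\nu+1}=t^\nu+P^{-1}r^\nu.
$$

Let $\hat\rho_j$ be the scaled residual of $\hat t^{\,j}$. If $\hat\rho_j=0$, set $\bar t^{\,j}=\hat t^{\,j}$ and stop. Otherwise let $\bar t^{\,j}$ be the average of $\hat t^{\,0},\dots,\hat t^{\,j}$ with weights proportional to $\|\hat\rho_i\|^{-2}$. Denote its scaled residual by $\bar\rho_j$.

These vectors need no products with $K$ or solves with $P$ beyond those in (5), and their residuals have the form $[r_B,0,0]$.

**Theorem 3.1.** *The construction is well defined and reaches the exact solution by step $\nu+1$. The vector $\hat\rho_j$ is the $j$-th conjugate gradient residual for $Hu=h$, and $\bar\rho_j$ is the shortest vector in $h+H\mathcal L_j$. Consequently (4) holds with $\bar\rho_j$ and $h$ in place of $r_B^j$ and $r_B^0$. Before termination,*

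$$
\|\bar\rho_j\|^{-2}=\sum_{i=0}^j\|\hat\rho_i\|^{-2}. \tag{9}
$$

*Proof.* By (7), $\gamma_j=\phi_j(1)\|h_j\|^2$. Lemma 2.1 then gives $\gamma_{j-1}>\gamma_j$ for $1\le j\le\nu$.

For these $j$, the vector $\hat\rho_j$ is an affine combination of $\rho_{j-1}$ and $\rho_j$. It therefore lies in $h+H\mathcal L_j$ and is orthogonal to $W\mathcal K_{j-1}=(H-I)\mathcal L_{j-1}$. By construction it is also orthogonal to $h$. Since $\mathcal L_j=\mathrm{span}\{h\}+(H-I)\mathcal L_{j-1}$, it is the conjugate gradient residual. At the last step, $\hat\rho_{\nu+1}=(I-H)\rho_\nu=0$.

Before termination $\hat\rho_0,\dots,\hat\rho_j$ are nonzero and mutually orthogonal, so they affinely span $h+H\mathcal L_j$. The shortest affine combination of orthogonal vectors has the stated weights and satisfies (9). The minimax bound follows because $H$ is symmetric. □

The recombined iterates always reach (3), so they make the IIPF algorithm well defined. They also serve as the benchmark in the next section.

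## 4 The PCG method on random linear programs

In Lemma 4.1 we express the residual norms through a sequence of parameters $\tau_k$. Theorem 4.2 shows that these parameters are independent for Gaussian data. Lemma 4.3 carries tail bounds over to a random linear program. Theorems 4.4 and 4.6 then give the convergence rate and the iteration count, and Theorem 4.7 locates the threshold for failure.

### 4.1 The distribution of the residual

The Golub–Kahan process is a standard tool for systems of this kind [12, 13]. With $v_0=0$ it reads

$$
a_0u_0=h,\qquad a_{2i-1}v_i=W^Tu_{i-1}-a_{2i-2}v_{i-1},\qquad a_{2i}u_i=Wv_i-a_{2i-1}u_{i-1},
$$

where the $a_k\ge0$ normalize the vectors. While the $a_k$ are positive, $u_0,\dots,u_{j-1}$ and $v_1,\dots,v_j$ are orthonormal bases of $\mathcal L_j$ and $\mathcal K_j$.

Put $\tau_{-1}=0$ and define $\tau_k\in(0,1)$ successively by

$$
a_k^2=\frac{\tau_k}{(1-\tau_{k-1})(1-\tau_k)}. \tag{10}
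$$

Let $U_j=\tau_0\tau_2\cdots\tau_{2j}$ and $V_j=\tau_1\tau_3\cdots\tau_{2j-1}$, with $U_{-1}=V_0=1$. Finally, set

$$
F_j=\sum_{i=0}^jV_i\,(U_{i-1}-U_i),\qquad R_j=\sum_{i=0}^jV_i\,(U_i^{-1}-U_{i-1}^{-1}).
$$

**Lemma 4.1.** *If $a_0,\dots,a_{2j}>0$, then $F_j+U_jV_j\le1$ and*

$$
\|\rho_j\|^2=\frac{U_j^2R_j}{F_j^2},\qquad \|\bar\rho_j\|^{-2}=\sum_{i=0}^j\frac{(F_i+U_iV_i)^2}{V_i}\,(U_i^{-1}-U_{i-1}^{-1}). \tag{11}
$$

*Proof.* Let $D_{-1}=D_0=1$ and $D_k=D_{k-1}+a_k^2D_{k-2}$. A bidiagonal matrix $M$ with consecutive entries $a_1,\dots,a_k$ satisfies

$$
\det(I+M^TM)=\det\begin{bmatrix}I&M\\-M^T&I\end{bmatrix}=D_k,
$$

because interleaving the two blocks makes the middle matrix tridiagonal. Thus the compression of $G$ to $\mathcal K_j$ has determinant $D_{2j}$, and the compression of $H$ to $\mathcal L_j$ has determinant $D_{2j-1}$. The residual polynomials of $\rho_j$ and $\hat\rho_j$ therefore have leading coefficients $\pm1/D_{2j}$ and $\pm1/D_{2j-1}$.

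We have $u_j\perp\mathcal L_j$ and $u_j^TH^jh=a_0a_1\cdots a_{2j}$, and $\hat\rho_j$ is parallel to $u_j$. Hence

$$
|u_j^T\rho_j|=\frac{a_0\cdots a_{2j}}{D_{2j}},\qquad \|\hat\rho_j\|=\frac{a_0\cdots a_{2j}}{D_{2j-1}}. \tag{12}
$$

For $1\le i\le j$, the relation $\rho_j\perp Wv_i$ gives $a_{2i}\,u_i^T\rho_j=-a_{2i-1}\,u_{i-1}^T\rho_j$. Summing the squared coordinates of $\rho_j$ yields

$$
\|\rho_j\|^2=\Big(\frac{a_0^2a_2^2\cdots a_{2j}^2}{D_{2j}}\Big)^2\ \sum_{i=0}^j\frac{a_1^2a_3^2\cdots a_{2i-1}^2}{a_0^2a_2^2\cdots a_{2i}^2}. \tag{13}
$$

Let $Q_k=\prod_{i=0}^k(1-\tau_i)$. By (10),

$$
a_0^2a_2^2\cdots a_{2i}^2=U_i/Q_{2i},\qquad a_1^2a_3^2\cdots a_{2i-1}^2=V_i/Q_{2i-1}.
$$

The sum in (13) is therefore $\sum_iV_i(1-\tau_{2i})/U_i=R_j$.

The numbers $T_k=D_kQ_k$ satisfy $T_{-1}=1$, $T_0=1-\tau_0$ and

$$
T_k=(1-\tau_k)T_{k-1}+\tau_kT_{k-2}. \tag{14}
$$

It follows that $T_k\le1$ and $T_k-T_{k-1}=(-1)^{k+1}\tau_0\cdots\tau_k$. Summation gives $T_{2j}=F_j$ and $T_{2j-1}=F_j+U_jV_j$.

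Now (13) becomes the first formula in (11). Likewise (12) gives $\|\hat\rho_i\|^2=U_iV_i/\big((1-\tau_{2i})T_{2i-1}^2\big)$, and (9) yields the second formula. □

The next theorem, together with (11), gives the joint distribution of the residual norms in every dimension. It is in the spirit of the beta-variable models for Jacobi ensembles [9]. Here we bidiagonalize the quotient $B^{-1}N$ itself, which is the matrix that the iteration uses.

Let $n_{2i}=m-i$, $n_{2i+1}=\ell-i$ and $k^*=\min\{2m-1,2\ell\}$.

**Theorem 4.2.** *Let $\Theta=I$ and fix the basic columns. Suppose that the entries of $A$ and of $g+Af$ are independent standard normal variables. Then $\tau_0,\dots,\tau_{k^*}$ are independent, and*

$$
\tau_k\sim\mathrm{Beta}\Big(\frac{n_k}2,\frac{k+1}2\Big).
$$

*Proof.* Let $M=[h,W]=B^{-1}[g+Af,N]$. Given $B$, its density is proportional to $|\det B|^{\ell+1}\exp(-\|BM\|_F^2/2)$. Integrate against the density of $B$, substituting $B'=B(I+MM^T)^{1/2}$. This shows that $M$ has the matrix $t$ density [6], proportional to

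$$
\det(I+MM^T)^{-(n+1)/2}. \tag{15}
$$

We use the following fact [7, Section 3.1]. If $M$ is instead a standard Gaussian $m\times(\ell+1)$ matrix, then it is almost surely orthogonally equivalent to the bidiagonal matrix with entries $a_0,\dots,a_{k^*}$, and the $a_k^2$ are independent $\chi^2_{n_k}$ variables.

The ratio of (15) to the Gaussian density depends only on the $a_k$. Indeed $\|M\|_F^2=\sum_ka_k^2$, and $\det(I+MM^T)=1/Q_{k^*}$. The latter follows from the determinant recurrence of Lemma 4.1 started at $a_0$, for which (14) has the constant solution 1. Hence under (15) the variables $y_k=a_k^2$ have joint density proportional to

$$
Q_{k^*}^{(n+1)/2}\prod_ky_k^{n_k/2-1}.
$$

Put $z_k=\tau_k/(1-\tau_k)$, so that $y_k=z_k(1+z_{k-1})$. This change of variables is triangular, with Jacobian $\prod_k(1+z_{k-1})$. Using $n_{k^*+1}=0$ and $n_k+n_{k+1}=n-k$, we find that the density of $z$ is proportional to

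$$
\prod_kz_k^{n_k/2-1}(1+z_k)^{(n_{k+1}-n-1)/2}=\prod_kz_k^{n_k/2-1}(1+z_k)^{-(n_k+k+1)/2}.
$$

This is the claimed product of beta laws, written in the variables $z_k$. □

### 4.2 The number of PCG iterations

In an interior point method the right-hand side depends on $A$. We use a model with a planted solution, of the kind introduced by Todd [18].

**Definition.** In the *random linear program*, $A$ has independent standard normal entries. Independently of $A$, the vectors $x^*,s^*\ge0$ are complementary and $x^*+s^*$ is uniform on $[0,1]^n$. We set $b=Ax^*$ and $c=s^*$, and consider (1) at $(x,y,s)=(e,0,e)$ with a fixed $\sigma\in(0,1)$.

Here $\Theta=I$, and almost surely any $m$ columns form a basis. All weights tie, so the greedy rule permits every basis. The test (3) is $\|\rho_j\|_\infty\le\eta$, and (6) becomes

$$
h=B^{-1}Ap=p_B+Wp_N,\qquad p=x^*+s^*-(1+\sigma)e. \tag{16}
$$

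The vector $p$ is uniform on $[-1-\sigma,-\sigma]^n$. Its density is at most $\exp(3n)$ times the standard Gaussian density.

We write "with high probability" for probability tending to 1 as $n\to\infty$.

**Lemma 4.3.** *There is an absolute constant $C_0$ such that, for each fixed basis of the random linear program, the density of $[h/\sqrt{n+1},W]$ is at most $\exp(C_0n)$ times the probability density given by (15).*

*Proof.* At the cost of a factor $\exp(3n)$ we may take $p$ standard Gaussian. The law of $W$ is the same as under (15), so we condition on $W$ and compare the laws of the first column multiplied by $H^{-1/2}$. Call this vector $\xi$.

For Gaussian $p$, (16) shows that $\xi$ is centred Gaussian with covariance $I/(n+1)$. Under (15) we have $\det(I+MM^T)=(1+\|\xi\|^2)\det H$, so $\xi$ has density

$$
\frac{\Gamma(\frac{n+1}2)}{\pi^{m/2}\,\Gamma(\frac{\ell+1}2)}\,(1+\|\xi\|^2)^{-(n+1)/2}.
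$$

Since $1+\|\xi\|^2\le\exp(\|\xi\|^2)$, the ratio of the two densities is at most $(\frac{n+1}2)^{m/2}\,\Gamma(\frac{\ell+1}2)/\Gamma(\frac{n+1}2)$. By Stirling's formula this is at most $\exp(O(n))$. □

Define the rates

$$
\bar\omega=\frac1m+\frac1\ell,\qquad \omega=\min\Big\{\frac2m,\ \bar\omega\Big\}.
$$

**Theorem 4.4.** *Consider the random linear program with $m/n\to\delta\in(0,1)$. For every $\varepsilon>0$ there are $c_1,C_1>0$ such that, for large $n$, the following holds with probability at least $1-\exp(-n)$. For every basis and every $j$ with $C_1\sqrt n\le j\le c_1n$,*

$$
\Big|\log\frac{\|\rho_j\|^2}{n}+\omega j^2\Big|\le\frac{\varepsilon j^2}n,\qquad \Big|\log\frac{\|\bar\rho_j\|^2}{n}+\bar\omega j^2\Big|\le\frac{\varepsilon j^2}n.
$$

*Proof.* Constants in $O(\cdot)$ depend only on $\delta$. It suffices to take $\varepsilon\le1/10$ and prove the bounds with $O(\varepsilon)$ in place of $\varepsilon$.

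We first work under (15). If $\tau\sim\mathrm{Beta}(a,a')$ and $z>-a$, then

$$
\log\mathbb E\,\tau^z=-\int_0^z\!\!\int_0^{a'}\psi'(a+v+w)\,dw\,dv,
$$

where $\psi'(u)=(\log\Gamma)''(u)=(1+O(1/u))/u$.

Take $c_1$ small, $z=\pm c_1n$ and $\sqrt n\le j\le c_1n$. For the factors of $U_j$, the argument of $\psi'$ is $(1+O(c_1))m/2$ and the parameters $a'$ sum to $(j+1)^2/2$. For the factors of $V_j$, the corresponding quantities are $(1+O(c_1))\ell/2$ and $j(j+1)/2$. By independence, for large $n$,

$$
\log\mathbb E\,U_j^z=-(1+O(c_1))\frac{zj^2}m,\qquad \log\mathbb E\,V_j^z=-(1+O(c_1))\frac{zj^2}\ell.
$$

If $c_1$ is small enough relative to $\varepsilon$, Markov's inequality shows that

$$
|\log U_j+j^2/m|\le\varepsilon j^2/n,\qquad |\log V_j+j^2/\ell|\le\varepsilon j^2/n \tag{17}
$$

hold except with probability $4\exp(-c_1\varepsilon j^2/2)$.

Now return to the random linear program, and form the parameters $\tau_k$ from $[h/\sqrt{n+1},W]$. Let $j_0=\lceil C\sqrt n\rceil$, where $C\ge2$ is so large that

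$$
4n\,2^n\exp(C_0n-c_1\varepsilon C^2n/2)\le\exp(-n).
$$

By Lemma 4.3 and a union bound, (17) holds for every basis and all $j_0\le j\le c_1n$, with the required probability. The rest of the proof is deterministic.

Fix $j$ with $j_0/\varepsilon\le j\le c_1n$, and write $Y\approx Y'$ if $|\log(Y/Y')|=O(\varepsilon j^2/n)$. Since $j^2/n\ge\varepsilon^{-2}$, both $2\approx1$ and $j^2/n\approx1$. For all $0\le i\le j$,

$$
U_i\approx\exp(-i^2/m),\qquad V_i\approx\exp(-i^2/\ell).
$$

For $i\ge j_0$ this is (17), and for $i<j_0$ it follows from monotonicity. Also $U_{j_0}\le1/2$, so

$$
1\ge F_j\ge F_{j_0}\ge V_{j_0}(1-U_{j_0})\approx1.
$$

Next we bound $R_j$. Termwise comparison gives $R_j\ge F_j$, and telescoping gives $R_j\ge V_j(U_j^{-1}-1)$. From above we use $1-\tau_{2i}\le-\log\tau_{2i}$. Together these give

$$
\max\Big\{F_j,\frac{V_j}{2U_j}\Big\}\le R_j\le\log\frac1{U_j}\cdot\max_{i\le j}\frac{V_i}{U_i}.
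$$

Hence $R_j\approx\max\{1,\exp(j^2/m-j^2/\ell)\}$. Residuals scale linearly with $h$, so (11) gives $\|\rho_j\|^2/(n+1)\approx\exp(-\omega j^2)$.

The sum in (11) is at most $1/(U_jV_j)$. For a lower bound let $j'=\lfloor(1-3\varepsilon)j\rfloor\ge j_0$. By (17), $\log(U_{j'}/U_j)\ge\varepsilon j^2/n\ge1$. The terms with $j'<i\le j$ therefore sum to at least

$$
\frac{F_{j_0}^2}{2U_jV_{j'}}\approx\frac1{U_jV_j}.
$$

Thus $\|\bar\rho_j\|^2/(n+1)\approx\exp(-\bar\omega j^2)$. □

In this range the best and the worst of the $\binom nm$ bases have the same rate to leading order. PCG attains the optimal rate $\bar\omega$ precisely when $m\le n/2$. To apply the test (3), we now pass to the maximum norm.

Let $Z$ be the orthogonal projector onto $\ker A$, which is a uniformly random subspace of dimension $\ell$. For a fixed unit vector $u$ and $0<\varepsilon<1$, it follows from [4, Lemma 2.2] that

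$$
\Pr\big(|\|Zu\|^2-\ell/n|\ge\varepsilon\ell/n\big)\le2\exp(-\ell\varepsilon^2/12).
$$

Suppose that $\varepsilon_n:=6\sqrt{(\log n)/\ell}\to0$. Polarization and a union bound show that, with high probability,

$$
\Big|u^TZv-\frac\ell n\,u^Tv\Big|\le\varepsilon_n\frac\ell n\,\|u\|\|v\| \tag{18}
$$

for all $u,v$ in any given set of at most $n+2$ vectors independent of $A$.

**Lemma 4.5.** *Consider the random linear program with $m/n\to\delta\in(0,1)$ and a basis fixed in advance. There are $c_2,C_2>0$ such that, with high probability,*

$$
c_2\sqrt{\frac{\log m}m}\,\|\rho\|\le\|\rho\|_\infty\le C_2\sqrt{\frac{\log m}m}\,\|\rho\|
$$

*for all $\rho\in\{\rho_j,\bar\rho_j\}$ with $j<\min\{m,\ell\}$.*

*Proof.* We first bound the angle between $\rho$ and $p_B$ from below. By (18) we may fix $A$ with $Z_{ii}\ge\ell/(2n)$ for all $i$. The eigenvalues of the block $Z_{BB}$ lie in $[0,1]$, so at least $m\ell/(4n)$ of them are at least $\ell/(4n)$.

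Suppose for the moment that $p$ is standard Gaussian. Given $Ap$, the vector $\rho$ is determined and $p_B$ is Gaussian with covariance $Z_{BB}$. This covariance is at least $\ell/(4n)$ on a subspace orthogonal to $\rho$ of dimension $k\ge m\ell/(4n)-1$. Multiplying the maximal density on that subspace by the volume of a ball gives

$$
\Pr\big(\mathrm{dist}(p_B,\mathrm{span}\{\rho\})\le\varepsilon_0\sqrt n\big)\le(O(\varepsilon_0))^k\le\exp(-4n)
$$

for a small constant $\varepsilon_0>0$. For the actual $p$ the probability is at most $\exp(-n)$.

Since $\|p_B\|\le2\sqrt n$, with high probability every $\rho$ under consideration has the form

$$
\frac\rho{\|\rho\|}=\cos\varphi\ \hat p+\sin\varphi\ \zeta,\qquad \sin\varphi\ge\varepsilon_0/2, \tag{19}
$$

where $\hat p=p_B/\|p_B\|$ and $\zeta\perp\hat p$ is a unit vector. Note that $\|\hat p\|_\infty\le(1+\sigma)/(\sigma\sqrt m)$.

Now condition on $p$ alone. Let $Q$ be orthogonal with $Qp_B=p_B$. Replacing $B$ by $BQ^T$ preserves the law of $A$ and replaces $(W,h,\rho)$ by $(QW,Qh,Q\rho)$. Hence $\zeta$ is uniform on the unit sphere of $\hat p^\perp$. It is distributed as the normalization of $w-(\hat p^Tw)\hat p$, with $w$ standard Gaussian.

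Except with probability $O(m^{-2})$,

$$
\sqrt{\log m}\le\|w\|_\infty\le3\sqrt{\log m},\qquad |\hat p^Tw|\le3\sqrt{\log m},\qquad \tfrac12\sqrt m\le\|w\|\le2\sqrt m.
$$

So $\|\zeta\|_\infty$ is of exact order $\sqrt{(\log m)/m}$. A union bound over $\rho$, together with (19), completes the proof. □

**Theorem 4.6.** *Consider the random linear program with $m/n\to\delta\in(0,1)$ and a basis fixed in advance. Let $\eta=\eta_n\in(0,1]$ satisfy $\log(1/\eta)=o(n)$, and put $\Lambda=\log\log m+2\log(1/\eta)$. Let $j_{PCG}$ and $\bar j$ be the first indices at which $t^j$ and $\bar t^{\,j}$ pass (3). Then, in probability,*

$$
\frac{j_{PCG}}{\sqrt{m\Lambda}}\to\sqrt{\max\{1/2,\,1-\delta\}},\qquad \frac{\bar j}{\sqrt{m\Lambda}}\to\sqrt{1-\delta}.
$$

*Proof.* By Lemma 4.5 there are $c_3,C_3>0$ such that, with high probability, for all $j<\min\{m,\ell\}$ the test passes if $\|\rho_j\|^2/n\le c_3\exp(-\Lambda)$ and fails if $\|\rho_j\|^2/n\ge C_3\exp(-\Lambda)$.

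Fix $\varepsilon'\in(0,1)$ and let $j_\pm=\lfloor(1\pm\varepsilon')\sqrt{\Lambda/\omega}\rfloor$. Since $\Lambda\to\infty$ and $\Lambda=o(n)$, both indices eventually lie in the range of Theorem 4.4, for any fixed $\varepsilon$. Taking $\varepsilon$ small, we see that the test passes at $j_+$. It fails at every $j\le j_-$, because $\|\rho_j\|\ge\|\rho_{j_-}\|$.

Finally, $1/(m\omega)\to\max\{1/2,1-\delta\}$. The same argument applies to $\bar\rho_j$, with $1/(m\bar\omega)\to1-\delta$. □

For $\delta>1/2$, the recombination of Section 3 thus saves a factor $1/\sqrt{2(1-\delta)}$, which is unbounded as $\delta\to1$.

### 4.3 The threshold for failure

When $m>n/2$, Theorem 4.6 asks for more than $\sqrt m$ steps, while PCG can never take more than $\ell$. We now show that failure sets in when $\ell$ is of order $\sqrt n$.

**Theorem 4.7.** *Consider the random linear program with $\ell^2/n\to\vartheta\in(0,\infty)$. Then*

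$$
\max_B\Big|\min_{0\le j\le\nu}\|\rho_j\|_\infty-(1+\sigma)\exp(-\vartheta)\Big|\to0
$$

*in probability, where the maximum is over all bases. In particular, for fixed $\eta$ and with high probability:*

- *if $\vartheta<\log((1+\sigma)/\eta)$, then for every basis PCG breaks down without passing (3);*
- *if $\vartheta>\log((1+\sigma)/\eta)$, then for every basis some PCG iterate passes (3).*

*Proof.* For large $n$ we have $\ell<m$. Since $[h,W]$ has a density, almost surely $W$ has $\ell$ distinct nonzero singular values and $\nu=\ell$, for every basis.

The kernel of $A$ is the range of $[-W^T,I]^T$. The blocks of $Z$ are therefore

$$
Z_{NN}=G^{-1},\qquad Z_{BN}=-WG^{-1},\qquad Z_{BB}=WG^{-1}W^T.
$$

Let $\Pi=W(G-I)^{-1}W^T$ be the projector onto $\mathrm{range}(W)$. Then

$$
\phi_\nu(1)=\det(I-Z_{NN}),\qquad \Pi=Z_{BB}+Z_{BN}(I-Z_{NN})^{-1}Z_{NB}. \tag{20}
$$

Fix $\varepsilon\in(0,1)$, and let $\chi$ be the indicator vector of $\{i:p_i\le-1-\sigma+\varepsilon\}$. With high probability $\|\chi\|_1=\varepsilon n+o(n)$, and (18) holds for the coordinate vectors together with $p$ and $\chi$. All estimates below follow from these two events and are uniform in the basis.

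In each row of $Z$, the absolute values of the entries in the nonbasic columns sum to at most $(\ell/n)(1+\varepsilon_n\ell)=o(1)$. Hence $\|Z_{NN}\|=o(1)$. Also $\mathrm{tr}\,Z_{NN}\to\vartheta$. Since $Z_{NN}$ is positive definite, (20) gives

$$
\phi_\nu(1)\to\exp(-\vartheta).
$$

For $z\in\{p,\chi\}$, (18) gives $\|Zz\|_\infty\le(\ell/n)(2+2\varepsilon_n\sqrt n)=o(1)$. Subtracting the contribution of $z_N$, we find that $Z_{BB}z_B$ and $Z_{NB}z_B$ are $o(1)$ in the maximum norm. The row-sum bound and (20) then give $\|\Pi z_B\|_\infty=o(1)$.

By Lemma 2.1 and (16), $\rho_\nu=\phi_\nu(1)(I-\Pi)p_B$. Therefore

$$
\|\rho_\nu\|_\infty\le(1+\sigma)\exp(-\vartheta)+o(1).
$$

For the lower bound let $w=(I-\Pi)\chi_B\in\ker W^T$. Since $\ell=o(n)$,

$$
\|w\|_1=\varepsilon n+o(n),\qquad |w^Tp_B|\ge(1+\sigma-\varepsilon)\varepsilon n-o(n).
$$

By (7) and (16), $w^T\rho_j=\phi_j(1)\,w^Tp_B$. Moreover $\phi_j(1)\ge\phi_\nu(1)$. Hence, for every $j\le\nu$,

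$$
\|\rho_j\|_\infty\ge\frac{|w^T\rho_j|}{\|w\|_1}\ge(1+\sigma-\varepsilon)\exp(-\vartheta)-o(1).
$$

Since $\varepsilon$ is arbitrary, the theorem follows. □

The parameters allowed in [1] satisfy $(1+\sigma)/\eta>3$. If $n-m\sim\sqrt n$, every fixed admissible choice therefore lies on the failing side of the threshold.

## 5 Conclusions

We have determined how far the residual bound behind the IIPF algorithm can hold. In the scaled norm the exact worst-case factor is $(1-1/\kappa)^j$, and PCG may stop before it produces an acceptable direction. The minimax bound claimed in [1] becomes true, in that norm, once the iterates are recombined.

For Gaussian data the iteration is governed by independent beta variables. On the random linear program studied here, with $m$ proportional to $n$, the choice of basis does not affect the leading-order rate, and PCG falls behind the minimal residual method when $m/n$ has a limit above $1/2$. When $n-m$ is a sufficiently small multiple of $\sqrt n$, PCG fails for every basis.

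All results assume exact arithmetic, and the probabilistic ones concern the first outer iteration. Later iterations, where $\Theta$ depends on $A$, are covered only by Sections 2 and 3.
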